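\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CI}{\widehat{\mathrm{CI}}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Limits of High Confidence Level Inference\\
using Parallel Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Student interval built from $K$ independent runs of a stochastic algorithm is
a cheap way to quantify uncertainty. When each run is within Wasserstein
distance $\delta$ of a Gaussian law, Zhu, Lou, Wei and Wu bound the coverage
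error by $O(\delta^{1/4})$. This certifies noncoverage levels
$\alpha\gg\delta^{1/4}$. We determine the optimal guarantees under the same
hypothesis. For fixed $K\ge4$, the worst-case coverage error has order
$\delta$, and the worst-case relative error vanishes if and only if
$\alpha\gg\delta^{2K/3}$. If $K$ may grow, the attainable levels are exactly
$\alpha=\exp\{-o(1/\delta)\}$, and they are attained with oracle length. For
averaged SGD with step sizes of order $i^{-\beta}$, we prove a local limit
theorem that needs only four moments and no density for the noise. With $K$
fixed and $n$ steps per run, it gives validity for
$\alpha\gg n^{-(K-1)(\beta+1/2)}$. After an asymptotically negligible
randomization, the relative error is $O(n^{1/2-\beta})$ uniformly over all
$\alpha\in(0,1)$.
\end{abstract}

\section{Introduction}

Let $x^*\in\R^d$ be the minimizer of $F(x)=\E f(x,\xi)$, and suppose that
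independent copies of $\xi$ arrive in a stream. Stochastic approximation
estimates $x^*$ without storing the data. Given $\upsilon\ne0$, we want an
interval $\CI$ that misses $\upsilon^\top x^*$ with probability $\alpha$. When
$\alpha$ is tiny, as it is after a multiplicity correction, a small absolute
error says little. The relevant quantity is the relative error
\[
\Delta_\alpha=\left|\frac{\P(\upsilon^\top x^*\notin\CI)}{\alpha}-1\right|.
\]

Zhu, Lou, Wei and Wu \cite{ZLWW} study this criterion for the Student interval
formed from $K$ independent runs, a construction related to batching and to the
group $t$-test of \cite{IM}. Suppose that $K$ is fixed and that each normalized
run can be coupled to a Gaussian with $L^2$ error $\delta$. Their main result
\cite[Theorem 2]{ZLWW} bounds the Kolmogorov distance between the
$t$-statistic and the $t_{K-1}$ law by $O(\delta^{1/4})$, and deduces
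\begin{equation}\label{eq:old}
\Delta_\alpha\lesssim\delta^{1/4}/\alpha .
\end{equation}
We ask how accurate this interval really is, and how small $\alpha$ may be.

\subsection{Background: existing coverage guarantees}

Three lines of work bear on these questions.
\begin{itemize}
\item The first bounds absolute errors. A fourth-root bound like
\eqref{eq:old} also appears in the recent analysis of online quantile
regression in \cite{WLWW}. He and Lam \cite{HL} obtain expansions at a fixed
level, with two-sided error $O(1/n)$, when each batch estimate has an Edgeworth
expansion. They use the fact that one-dimensional sections of the rejection
region consist of at most two intervals. The same observation transfers any
Kolmogorov bound from one run to the $t$-statistic. It gives $O(\delta^{2/3})$
in general. For averaged SGD (ASGD) it gives $O(n^{1/2-\beta})$ under the
conditions of the Berry--Esseen bounds in \cite{SZ,Shesh}. Dividing such a bound
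by $\alpha$ cannot reach levels below the bound itself.

\item The second studies tail ratios. Zholud \cite{Zholud} treats the far tail
of the $t$-statistic for a fixed sample size and a fixed regular density.
Self-normalized moderate deviations \cite{JSW} concern a growing number of
centered summands. Chen, Jiang, Lu and Wang \cite{CJLW} prove moderate
deviations around the stationary mean for constant-step SGD with sub-Gaussian
noise. In our setting the runs may be biased, discrete and heavy-tailed.

\item The third changes the interval. HulC \cite{KBW}, applied to online
algorithms in \cite{CK}, has noncoverage at most $\alpha(1+o(1))$ when
$\log(1/\alpha)$ times the median bias of a run tends to zero. Under a
Wasserstein bound this bias can be of order $\delta^{2/3}$. HulC is longer than
the oracle interval by a factor of order $\sqrt{\log\log(1/\alpha)}$.
\end{itemize}
Table \ref{tab} compares the guarantees for the Student interval.

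\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \cite{ZLWW} & Argument of \cite{HL} & This paper\\
\midrule
Absolute error, fixed $K\ge4$ & $\delta^{1/4}$ & $\delta^{2/3}$
 & $\delta$ (optimal)\\
Threshold for $\alpha$, fixed $K\ge3$ & $\delta^{1/4}$ & $\delta^{2/3}$
 & $\delta^{2K/3}$ (optimal)\\
Range of $\alpha$, $K$ free & -- & -- & $e^{-o(1/\delta)}$ (optimal)\\
Threshold for $\alpha$, ASGD, fixed $K$ & $n^{-(\beta-1/2)/4}$ at best
 & $n^{-(\beta-1/2)}$ & $n^{-(K-1)(\beta+1/2)}$\\
\bottomrule
\end{tabular}
\caption{A threshold $a$ means that $\Delta_\alpha\to0$ whenever
$\alpha\gg a$.}
\label{tab}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item \textbf{Optimal guarantees for a fixed number of runs.} For each
$K\ge2$, we find the exact order of the worst-case Kolmogorov error and the
exact range of admissible levels (Theorems \ref{thm:fixed} and
\ref{thm:lower}).
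\item \textbf{Exponentially small levels with oracle length.} We prove a
relative error bound that is uniform in $K$, and show that $K\asymp1/\delta$
reaches every level that any choice of $K$ can reach (Theorems \ref{thm:grow}
and \ref{thm:lower}).
\item \textbf{Beyond the worst case for ASGD.} We show that the normalized
ASGD error is locally Gaussian at all scales much larger than
$n^{-1/2-\beta}$, even for discrete noise (Theorem \ref{thm:llt}). This gives a
much wider range of levels, and all levels after a small randomization
(Theorem \ref{thm:asgd}).
\end{itemize}

\section{Inference with parallel runs}

\subsection{Parallel runs}
Split $N=nK$ observations into $K\ge2$ streams and run the algorithm on each
stream separately. Let $\hat x_n^{(k)}$ be the output of run $k$, and put
$\theta_k=\upsilon^\top\hat x_n^{(k)}$. The leading example is ASGD \cite{PJ}:
\begin{equation}\label{eq:asgd}
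x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad
\hat x_n=\frac1n\sum_{i=1}^nx_i,\qquad \eta_i=\eta i^{-\beta}.
\end{equation}
Here $\eta>0$, $\beta\in(1/2,1)$ and $x_0$ are fixed and common to all runs.

\subsection{The Student interval}
Let $\bar\theta=K^{-1}\sum_k\theta_k$ and
$\hat\sigma^2=(K-1)^{-1}\sum_k(\theta_k-\bar\theta)^2$. The statistic and the
interval of \cite{ZLWW} are
\[
\hat t_\upsilon=\frac{\sqrt K(\bar\theta-\upsilon^\top x^*)}{\hat\sigma},
\qquad
\CI=\Big[\bar\theta-\frac{t_{1-\alpha/2,K-1}\,\hat\sigma}{\sqrt K},\
\bar\theta+\frac{t_{1-\alpha/2,K-1}\,\hat\sigma}{\sqrt K}\Big].
\]
If $\hat\sigma=0$, we set $\hat t_\upsilon$ to $+\infty$, $0$ or $-\infty$
according to the sign of its numerator. We write $T_{K-1}$ for a Student
variable with $K-1$ degrees of freedom.

For small $\alpha$, the interval misses only when the $K$ outputs nearly
coincide. The error is thus governed by the fine structure of the law of one
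run. This suggests \emph{dithering}, which means adding small independent
Gaussian variables to the $\theta_k$ before computing $\CI$. We use dithering
only in Theorem \ref{thm:asgd}(b) and Remark \ref{rem:dither}.

\section{Theoretical guarantee}

Let $\gamma$, $\Phi$ and $\phi$ be the standard normal law, distribution
function and density, and let $\phi_s(y)=\phi(y/s)/s$. The symbols $G,G_k$
denote standard normal variables independent of everything else. We write
$|\cdot|$ for the Euclidean norm and $W_2$ for the quadratic Wasserstein
distance.

\subsection{Local convergence characterization for ASGD}

\begin{assumption}\label{as:sgd}
Let $A=\nabla^2F(x^*)$ and $e(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$. There are
$\tau,L>0$ such that, for all $x$ and $x'$:
\begin{enumerate}
\item[(i)] $(x-x')^\top(\nabla F(x)-\nabla F(x'))\ge\tau|x-x'|^2$ and
$|\nabla F(x)-\nabla F(x')|\le L|x-x'|$;
\item[(ii)] $\E e(x,\xi)=0$, $\E|e(x^*,\xi)|^4<\infty$ and
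$\E|e(x,\xi)-e(x',\xi)|^4\le L^4|x-x'|^4$;
\item[(iii)] $|\nabla F(x)-A(x-x^*)|\le L|x-x^*|^2$;
\item[(iv)] $S=\mathrm{Cov}\{e(x^*,\xi)\}$ is positive definite.
\end{enumerate}
\end{assumption}

Conditions (i)--(iii) are Assumptions 1--3 of \cite{ZLWW}, with four moments in
place of $q>4$. We add the usual nondegeneracy condition (iv). Define
\[
Q_i=\eta_i\sum_{j=i}^n\prod_{l=i+1}^j(I-\eta_lA),\qquad
\sigma_n^2=\frac1n\sum_{i=1}^n\upsilon^\top Q_iSQ_i\upsilon,\qquad
\delta_n=n^{1/2-\beta},\qquad w_n=n^{-1/2-\beta}.
\]

\begin{theorem}\label{thm:llt}
Let Assumption \ref{as:sgd} hold, and put
$X=\sqrt n\,\upsilon^\top(\hat x_n-x^*)/\sigma_n$ with $\hat x_n$ from
\eqref{eq:asgd}. For all large $n$, we have $\sigma_n\asymp1$ and
$W_2(X,\gamma)\le C\delta_n$. Moreover, for every $w\in[w_n,1]$, the density
$g_w$ of $X+wG$ satisfies
\begin{equation}\label{eq:llt}
\sup_{y\in\R}\,(1+|y|)\,\big|g_w(y)-\phi_{\sqrt{1+w^2}}(y)\big|
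\le C\big\{\delta_n+(w_n/w)^{1/3}\big\}.
\end{equation}
The constant $C$ does not depend on $n$ or $w$.
\end{theorem}

\begin{remark}
The Wasserstein bound only combines the linearization in \cite{ZLWW} with a
theorem of Rio \cite{Rio}. The new assertion is \eqref{eq:llt}. Its analogue
for a sample mean of lattice variables fails below the scale $n^{-1/2}$. ASGD
does better because its last observations enter with weights that decrease
gradually to order $w_n$, and these smooth the law at the intermediate scales.
The proof adapts the replacement and self-bounding method of Bolthausen
\cite{Bolt}. Local limit theorems for the unaveraged iterates are studied in
\cite{KMH}.
\end{remark}

\subsection{Main results}

The next three theorems apply to any algorithm.

\begin{assumption}\label{as:w}
For some $\sigma_n>0$, the variables
$X_k=\sqrt n(\theta_k-\upsilon^\top x^*)/\sigma_n$, $k\le K$, are independent
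and satisfy $W_2(X_k,\gamma)\le\delta\le1/2$.
\end{assumption}

Assumption 4 of \cite{ZLWW} asks for an $L^2$ coupling of
$\sqrt n(\hat x_n^{(k)}-x^*)$ with $\mathcal N(0,\Sigma_n)$ at rate $\delta(n)$.
It implies Assumption \ref{as:w} with $\delta\lesssim\delta(n)$ when
$\sigma_n^2=\upsilon^\top\Sigma_n\upsilon$ stays away from zero, which the
proof of \eqref{eq:old} also requires. We do not need the runs to be
identically distributed. Put
\[
\epsilon_2(\delta)=\delta^{2/3},\qquad
\epsilon_3(\delta)=\delta\sqrt{\log(1/\delta)},\qquad
\epsilon_K(\delta)=\delta\quad(K\ge4).
\]

\begin{theorem}[Fixed number of runs]\label{thm:fixed}
Under Assumption \ref{as:w},
\begin{equation}\label{eq:kol}
\sup_{z\in\R}\big|\P(\hat t_\upsilon\ge z)-\P(T_{K-1}\ge z)\big|
\le C_K\,\epsilon_K(\delta),
\end{equation}
where $C_K$ depends only on $K$. If $K\ge4$, then for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:rel}
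\Delta_\alpha\le C_K\Big(\frac{\delta}{\alpha^{1/(K-1)}}
+\frac{\delta^{2K/3}}{\alpha}\Big).
\end{equation}
For $K=2,3$, the bound \eqref{eq:rel} holds for all $\alpha$ below an absolute
constant.
\end{theorem}

With $K$ fixed, the length of the interval grows like $\alpha^{-1/(K-1)}$. More
runs remove this cost.

\begin{theorem}[Growing number of runs]\label{thm:grow}
For every $B\ge1$ there are $c_B,C_B>0$ with the following property. If
Assumption \ref{as:w} holds, $K\ge4$, $\log(1/\alpha)\le BK$ and
$\delta\sqrt{K\log(e/\alpha)}\le c_B$, then
\[
\Delta_\alpha\le C_B\,\delta\sqrt{K\log(e/\alpha)}.
\]
If in addition $\alpha\le1/2$ and $\log(1/\alpha)=o(K)$, then the length of
$\CI$ divided by the oracle length $2\Phi^{-1}(1-\alpha/2)\sigma_n/\sqrt N$
tends to one in probability.
\end{theorem}

Let $\Delta^*=\Delta^*(\alpha,K,\delta)$ be the supremum of $\Delta_\alpha$
over all laws allowed by Assumption \ref{as:w}. All lower bounds below use
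identically distributed runs.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\delta\to0$. In (b)--(d), $\alpha$ may depend on $\delta$.
\begin{enumerate}
\item[(a)] For each fixed $K\ge2$, the worst case of the left side of
\eqref{eq:kol} has exact order $\epsilon_K(\delta)$. For each fixed $K$ and
$\alpha\le1/4$, we have $\Delta^*\gtrsim\delta$.
\item[(b)] For fixed $K\ge3$, $\Delta^*\to0$ if and only if
$\alpha/\delta^{2K/3}\to\infty$. For $K=2$ the condition is
$\alpha/\delta\to\infty$.
\item[(c)] If $K=K(\delta)\ge4$, $\alpha\le1/4$ and $\log(1/\alpha)=O(K)$, then
$\Delta^*\to0$ if and only if $K\delta^2\log(1/\alpha)\to0$.
\item[(d)] There is a choice $K=K(\delta)\ge2$ with $\Delta^*\to0$ if and only
if $\delta\log(1/\alpha)\to0$. In that case $K=\lceil1/\delta\rceil$ works.
\end{enumerate}
\end{theorem}

The obstruction in (b) is an atom in the law of one run. Theorem \ref{thm:llt}
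rules out atoms of that size for ASGD, and gives a stronger conclusion.

\begin{theorem}[ASGD]\label{thm:asgd}
Let every run follow \eqref{eq:asgd} under Assumption \ref{as:sgd}. For all
large $n$, the following bounds hold with constants independent of $n$ and
$\alpha$.
\begin{enumerate}
\item[(a)] If $K\ge2$ is fixed and $n^{-(K-1)(\beta+1/2)}\le\alpha<1$, then
\[
\Delta_\alpha\lesssim n^{1/2-\beta}
+\big(n^{\beta+1/2}\alpha^{1/(K-1)}\big)^{-1/4}.
\]
\item[(b)] If $K\ge2$ is fixed and each $\theta_k$ is replaced by
$\theta_k+n^{2\beta-5/2}G_k$, then
\[
\sup_{0<\alpha<1}\Delta_\alpha\lesssim n^{1/2-\beta}.
\]
This multiplies the length of the interval by $1+O_\P(n^{2\beta-2})$.
\item[(c)] If $K=\lceil n^{\beta-1/2}\rceil$, $\alpha\le1/2$ and
$\log(1/\alpha)=o(K)$, then $\Delta_\alpha\lesssim\sqrt{\log(1/\alpha)/K}$, and
the interval has asymptotically the oracle length.
\end{enumerate}
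\end{theorem}

\begin{remark}
Take $K=6$, as recommended in \cite{ZLWW}, and $\beta=3/4$. Then
\eqref{eq:old} requires $\alpha\gg n^{-1/16}$, and the Berry--Esseen argument
requires $\alpha\gg n^{-1/4}$. Theorem \ref{thm:fixed} allows
$\alpha\gg n^{-1}$, and Theorem \ref{thm:asgd}(a) allows
$\alpha\gg n^{-25/4}$. In terms of the total sample size, part (c) covers
$\log(1/\alpha)=o(N^{(2\beta-1)/(2\beta+1)})$. HulC, combined with a
Berry--Esseen bound, controls undercoverage in the same range as (c), but with
a longer interval.
\end{remark}

\begin{remark}\label{rem:dither}
Theorem \ref{thm:lower} concerns the Student interval without randomization.
Under Assumption \ref{as:w} with $K$ fixed, replacing $X_k$ by $X_k+wG_k$ with
$\sqrt\delta\le w\le1$ gives $\sup_\alpha\Delta_\alpha\le C_K\delta/w^2$. This
is proved at the end of Appendix \ref{app:asgd}.
\end{remark}

\section{Discussion}

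Under a Wasserstein bound alone, the order of the coverage error and the range
of valid levels are now determined, both for fixed $K$ and for the best choice
of $K$. Two finer questions remain open. We do not claim that the first term of
\eqref{eq:rel} is sharp at intermediate levels, or that the ASGD range in
Theorem \ref{thm:asgd}(a) is the largest possible. Our constants are not
explicit, so the results give orders of magnitude rather than numerical
guarantees at a given sample size.

\appendix
\section{Proof}

We write $\|V\|_p=(\E|V|^p)^{1/p}$ and $\one=(1,\dots,1)^\top$.

\subsection{Proof of Theorem \ref{thm:llt}}

Take $x^*=0$. Put $e_i=e(x_{i-1},\xi_i)$, $\zeta_i=e(0,\xi_i)$ and
$r(x)=\nabla F(x)-Ax$. The map $r$ is $2L$-Lipschitz and $|r(x)|\le L|x|^2$.
Constants do not depend on $n,i,w$ or $y$.

\medskip\noindent\textbf{Step 1: Bound the iterates.}
We use moment recursions in the style of \cite{MB}, together with truncation.
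Let $\tilde\zeta_i$ be $\zeta_i1\{|\zeta_i|\le\eta_i^{-1/2}\}$ minus its mean.
Set $\tilde x_0=x_0$,
\[
\tilde x_i=\tilde x_{i-1}-\eta_i\nabla F(\tilde x_{i-1})+\eta_i\tilde\zeta_i,
\qquad \check x_i=x_i-\tilde x_i .
\]
We claim that
\begin{equation}\label{eq:mom}
\|\tilde x_{i-1}\|_{16}\lesssim i^{-\beta/2},\qquad
\|\check x_{i-1}\|_4\lesssim i^{-3\beta/4}.
\end{equation}
Both norms are finite, so only large $i$ matter. We use three facts. First, for
large $i$ the map $x\mapsto x-\eta_i\nabla F(x)$ is
$(1-\tau\eta_i/2)$-Lipschitz and fixes $0$. Second, for fixed $u$, centered $V$
and $p\ge2$, Taylor's formula gives
\[
\E|u+V|^p\le|u|^p+C_p\big(|u|^{p-2}\E|V|^2+\E|V|^p\big).
\]
Third, the recursion $u_i\le(1-c\eta_i)u_{i-1}+C\eta_i^{1+a}$ implies
$u_i\lesssim\eta_i^a$ by induction, because
$\eta_{i-1}^a=\eta_i^a(1+o(\eta_i))$.

Since $\E|\tilde\zeta_i|^2\lesssim1$ and
$\E|\tilde\zeta_i|^{16}\lesssim\eta_i^{-7}$, Young's inequality yields
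\begin{align*}
\E|\tilde x_i|^{16}
&\le(1-c\eta_i)\E|\tilde x_{i-1}|^{16}+C\eta_i^2\E|\tilde x_{i-1}|^{14}
+C\eta_i^9\\
&\le(1-c\eta_i/2)\E|\tilde x_{i-1}|^{16}+C'\eta_i^9 .
\end{align*}
This proves the first bound in \eqref{eq:mom}. Given the past,
$e_i-\tilde\zeta_i$ is centered. Its second moment is $O(|x_{i-1}|^2+\eta_i)$,
because $\E|\zeta_i-\tilde\zeta_i|^2\le\eta_i\E|\zeta_i|^4$. Its fourth moment
is $O(1+|x_{i-1}|^4)$. Hence
\begin{align*}
\E|\check x_i|^4
&\le(1-c\eta_i)\E|\check x_{i-1}|^4
+C\eta_i^2\E\big[|\check x_{i-1}|^2(|x_{i-1}|^2+\eta_i)\big]
+C\eta_i^4(1+\E|x_{i-1}|^4)\\
&\le(1-c\eta_i/2)\E|\check x_{i-1}|^4+C'\eta_i^4 .
\end{align*}
The last line uses $|x_{i-1}|\le|\tilde x_{i-1}|+|\check x_{i-1}|$, Young's
inequality and the first bound. This proves \eqref{eq:mom}. In particular,
$\|x_{i-1}\|_4\lesssim i^{-\beta/2}$ and
\begin{equation}\label{eq:r}
\|r(x_{i-1})\|_2\lesssim i^{-\beta},\qquad
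\|r(x_{i-1})\|_4\lesssim\|\tilde x_{i-1}\|_8^2+\|\check x_{i-1}\|_4
\lesssim i^{-3\beta/4}.
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the weights.}
Throughout this proof, $m=n-i+1$. The symmetric matrix $A$ has eigenvalues in
$[\tau,L]$. So $\prod_{l=i+1}^j(I-\eta_lA)$ has norm
$O(\exp\{-c(j^{1-\beta}-i^{1-\beta})\})$, and the sum of these norms over
$j\ge i$ is $O((i+1)^\beta)$. Thus the $Q_i$ are uniformly bounded. For $i>n/2$
and large $n$, the eigenvalues of $Q_i$ lie between
\[
\eta_n\sum_{j=0}^{m-1}(1-2L\eta_n)^j\quad\text{and}\quad
2\eta_n\sum_{j=0}^{m-1}(1-\tau\eta_n)^j .
\]
Both are of order $\min(1,mn^{-\beta})$. As $S$ is positive definite,
$\sigma_n\asymp1$.

Put $a_i=Q_i\upsilon/(\sigma_n\sqrt n)$ and $v_i=a_i^\top Sa_i$, so that
$\sum_iv_i=1$. Put also $s_i^2=w^2+\sum_{j>i}v_j\le2$ and $\lambda_i=|a_i|/s_i$.
The eigenvalue bounds give
\begin{equation}\label{eq:s}
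|a_i|\lesssim\min(n^{-1/2},mw_n),\qquad
s_i\gtrsim\sqrt m\,\min(n^{-1/2},mw_n).
\end{equation}
For $m=1$, the second bound uses $w\ge w_n$. It follows that
$s_{i-1}\lesssim s_i$ and
\begin{equation}\label{eq:lam}
\lambda_i\lesssim\min(m^{-1/2},\,mw_n/w),\qquad
\sum_i\lambda_i^3\lesssim(w_n/w)^{1/3},
\end{equation}
where the sum is split at $m=(w/w_n)^{2/3}$.

Unrolling $x_i=(I-\eta_iA)x_{i-1}+\eta_i\{e_i-r(x_{i-1})\}$ gives $X=H_n$, where
\[
H_i=H_{i-1}+D_i,\qquad D_i=a_i^\top\{e_i-r(x_{i-1})\},
\]
and $H_0=O(n^{-1/2})$ is deterministic. Burkholder's inequality bounds the
martingale part of $H_i$ in $L^4$ by a constant. With \eqref{eq:r} and
$\beta>1/2$, we get
\begin{equation}\label{eq:H}
\E H_i^2\lesssim1,\qquad \E H_i^4\lesssim1+n^{2-3\beta}\lesssim n^{1-\beta}.
\end{equation}
Orthogonality of martingale differences and \eqref{eq:r} also give
\[
\Big\|X-\sum_ia_i^\top\zeta_i\Big\|_2
\lesssim n^{-1/2}+n^{-\beta/2}+n^{1/2-\beta}\lesssim\delta_n .
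\]
For independent centered $V_i$ with total variance one,
$W_2(\sum_iV_i,\gamma)\le C(\sum_i\E V_i^4)^{1/2}$ with $C$ absolute; see
\cite{Rio,Bobkov}. Taking $V_i=a_i^\top\zeta_i$ proves
$W_2(X,\gamma)\lesssim\delta_n$.

\medskip\noindent\textbf{Step 3: Bound the effect of one replacement.}
Let $p_i(y)=\E\phi_{s_i}(y-H_i)$ be the density of $H_i+s_iG$. Then $p_n=g_w$
and $p_0(y)=\phi_{\sqrt{1+w^2}}(y-H_0)$. Put $\kappa(z)=(1+|z|)^{-2}$. For all
real $z$ and $u$,
\begin{equation}\label{eq:taylor}
\big|\phi(z-u)-\phi(z)+u\phi'(z)-\tfrac12u^2\phi''(z)\big|
\lesssim\kappa(z)\min(u^2,|u|^3).
\end{equation}
If $|u|\le(1+|z|)/2$, this follows from Taylor's formula and the decay of the
derivatives of $\phi$. Otherwise $|u|>1/2$, and each of the four terms is
$O(u^2\kappa(z))$.

Take $z=(y-H_{i-1})/s_i$, $u=D_i/s_i$ and $u'=\sqrt{v_i}\,G/s_i$. Then
\[
p_i(y)-p_{i-1}(y)=s_i^{-1}\E[\phi(z-u)-\phi(z-u')].
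\]
Let $\E'$ denote expectation given $\xi_1,\dots,\xi_{i-1}$, and write
$x=x_{i-1}$. The conditional $L^4$ norm of $D_i-a_i^\top\zeta_i$ is
$O(|a_i||x|)$. Therefore
\begin{gather*}
|\E'u|\lesssim\lambda_i|x|^2,\qquad
|\E'u^2-\E'u'^2|\lesssim\lambda_i^2(|x|+|x|^2),\\
\E'\min(u^2,|u|^3)+\E'|u'|^3\lesssim\lambda_i^3+\lambda_i^2|x|^2 .
\end{gather*}
For the last bound, use the cube if $|x|\le1$ and the square otherwise. We have
$\lambda_i\lesssim1$ and $2\lambda_i^2|x|\le\lambda_i^3+\lambda_i|x|^2$. So
\eqref{eq:taylor} gives
\[
|p_i(y)-p_{i-1}(y)|
\lesssim s_i^{-1}\E\big[\kappa(z)(\lambda_i^3+\lambda_i|x_{i-1}|^2)\big].
\]
Let $P_i=\E\kappa(z)$. By \eqref{eq:mom}, H\"older's inequality and
$\kappa\le1$,
\begin{equation}\label{eq:onestep}
|p_i(y)-p_{i-1}(y)|\lesssim s_i^{-1}\big\{\lambda_i^3P_i
+\lambda_ii^{-\beta}P_i^{7/8}+\lambda_ii^{-3\beta/2}P_i^{1/2}\big\}.
\end{equation}

\medskip\noindent\textbf{Step 4: Sum the replacements.}
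Write $Y=1+|y|$ and $M=1+\max_{0\le i\le n}\sup_yYp_i(y)$. This is finite,
because $s_i\ge w>0$ and $\E|H_i|<\infty$. For bounded $c$ we have
$\kappa(z)\lesssim\E\kappa(z-cG)$ for every real $z$. Taking $c=s_{i-1}/s_i$
gives
\[
P_i\lesssim\int\kappa\Big(\frac{y-y'}{s_i}\Big)p_{i-1}(y')\,dy'
\lesssim\frac{Ms_i}{Y}+\frac{s_i^2}{Y^2}\lesssim\frac{Ms_i}{Y},
\]
where the integral is split at $|y-y'|=Y/2$. We also have
$P_i\lesssim s_i^2/Y^2+\P(1+|H_{i-1}|\ge Y/2)$. By \eqref{eq:H}, this gives
$P_i\lesssim Y^{-2}$ and
\[
Y^2P_i\lesssim s_i^2+\min(Ms_iY,\;n^{1-\beta}Y^{-2})
\le s_i^2+(Ms_i)^{2/3}n^{(1-\beta)/3}.
\]
Writing $P_i^{7/8}=P_i^{3/4}P_i^{1/8}$, we conclude that
\[
YP_i\lesssim Ms_i,\qquad YP_i^{7/8}\lesssim Ms_i^{3/4},\qquad
YP_i^{1/2}\lesssim M\min\big(1,\,s_i^{1/3}n^{(1-\beta)/6}\big).
\]
Thus \eqref{eq:onestep} gives
$Y|p_i(y)-p_{i-1}(y)|\lesssim M(\lambda_i^3+E_i)$, where
\[
E_i=m^{-1/2}\Big\{i^{-\beta}s_i^{-1/4}
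+i^{-3\beta/2}\min\big(s_i^{-1},\,s_i^{-2/3}n^{(1-\beta)/6}\big)\Big\}.
\]
We sum $E_i$ over three ranges, using \eqref{eq:s}.
\begin{itemize}
\item If $i\le n/2$, then $s_i\gtrsim1$ and $E_i\lesssim n^{-1/2}i^{-\beta}$.
The sum is $O(\delta_n)$.
\item If $i>n/2$ and $m\ge n^\beta$, then $s_i\gtrsim\sqrt{m/n}$ and
$E_i\lesssim n^{1/8-\beta}m^{-5/8}+n^{1/2-3\beta/2}m^{-1}$. The sum is
$O(\delta_n)$.
\item If $m<n^\beta$, then $s_i\gtrsim w_nm^{3/2}$ and
$E_i\lesssim n^{1/8-3\beta/4}m^{-7/8}+\delta_nm^{-3/2}$. The sum is
$O(n^{1/8-5\beta/8}+\delta_n)$, which is $O(\delta_n)$ because $\beta<1$.
\end{itemize}
Together with \eqref{eq:lam}, this shows
\begin{equation}\label{eq:self}
\max_i\sup_yY|p_i(y)-p_0(y)|\le CM\big\{\delta_n+(w_n/w)^{1/3}\big\}.
\end{equation}
Fix a large constant $C_0$. If $w\ge C_0w_n$ and $n$ is large, the right side
is at most $M/2$. Since $\sup_yYp_0(y)\lesssim1$, it follows that $M\lesssim1$.
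Now \eqref{eq:self} and $|H_0|\lesssim\delta_n$ give \eqref{eq:llt}. If
$w_n\le w<C_0w_n$, then $g_w\le C_0g_{C_0w_n}$. So the left side of
\eqref{eq:llt} is bounded, which suffices in this range. \qed

\subsection{The noncoverage region}

From now on $X=(X_1,\dots,X_K)$, and $Z$ is standard normal in $\R^K$. For
$y\in\R^K$ with coordinate mean $\bar y$, and for $t\ge0$, define
\[
U(y)=\sqrt K\,\bar y,\quad R(y)=|y-\bar y\one|,\quad b=\frac{t}{\sqrt{K-1}},
\quad \rho=U-bR,\quad \cC=\{\rho>0\}.
\]
The function $\rho$ is concave, positively homogeneous and $(1+b)$-Lipschitz.
So $\cC$ is a convex cone. Put
\[
p=\P(X\in\cC)=\P(\hat t_\upsilon>t),\qquad q=\P(Z\in\cC)=\P(T_{K-1}>t).
\]
For $t=t_{1-\alpha/2,K-1}$ we have $2q=\alpha$, and the interval misses exactly
when $X$ lies in the disjoint union $\cC\cup(-\cC)$. All hypotheses are
invariant under $X\mapsto-X$. Hence all upper bounds, including \eqref{eq:kol},
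reduce to bounds on $|p-q|$ for $t\ge0$.

\medskip\noindent\textbf{Student tails.}
For fixed $K$, we have $q\asymp(1+b)^{-(K-1)}$. Put $\Lambda=(1+b^2)^{-K/2}$.
The Student density satisfies $f_{K-1}(t)\asymp\Lambda$ with absolute
constants, and
\begin{equation}\label{eq:student}
q\ge\frac{c\Lambda}{1+t},\qquad 2q\le(1+b^2)^{-(K-1)/2},\qquad
q\le\frac{C_{b_0}\Lambda}{1+t}\quad(K\ge3,\ b\le b_0).
\end{equation}
The first bound follows from $-(\log f_{K-1})'(s)\le2s$ by integrating over
$[t,t+1/(1+t)]$. The second is $2q\le\E e^{-b^2R(Z)^2/2}$. The third is trivial
for $t\le1$. For $t>1$ it follows from
$tq\le\int_t^\infty sf_{K-1}(s)\,ds\le2(1+b^2)f_{K-1}(t)$.

\medskip\noindent\textbf{Thin cones.}
Let $b\ge8K$ and $h=1/b$. If $y\in\cC$, then $|y_j-\bar y|<h\sqrt K\,\bar y$
for all $j$. Hence all coordinates are positive, and
\begin{equation}\label{eq:thin}
y_j\in J(y_k)\ \text{ for all }j,k,\qquad\text{where }
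J(z)=\big[ze^{-3\sqrt Kh},\,ze^{3\sqrt Kh}\big],\quad z>0.
\end{equation}
Note that $\int_{J(z)}du/u=6\sqrt Kh$. In particular $\gamma(J(z))\le C_Kh$.

The first assertion of the next lemma is the observation used in \cite{HL}.

\begin{lemma}\label{lem}
Let $\mu_1,\dots,\mu_K,\nu$ be probability measures on $\R$, and let
$D=|(\otimes_k\mu_k)(\cC)-\nu^{\otimes K}(\cC)|$. Then
$D\le K\max_k\sup_I|\mu_k(I)-\nu(I)|$, where $I$ ranges over intervals. If
$b\ge8K$ and each measure gives mass at most $\omega$ to every $J(z)$, then
\[
D\le K\omega^{K-2}\max_k\ \sup_{z>0,\ I\subset J(z)}|\mu_k(I)-\nu(I)|.
\]
\end{lemma}

\begin{proof}
Replace one factor at a time. When the other coordinates are fixed, the section
of the convex set $\cC$ is an interval. This gives the first bound. For the
second, let $z$ be one of the fixed coordinates. By \eqref{eq:thin}, the
section is empty unless $z>0$ and the remaining $K-2$ coordinates lie in
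$J(z)$. In that case it is contained in $J(z)$.
\end{proof}

\noindent\textbf{Coupling.}
Under Assumption \ref{as:w}, take independent pairs $(X_k,Z_k)$ such that
$\varepsilon_k=|X_k-Z_k|$ satisfies $\E\varepsilon_k^2\le\delta^2$. Splitting
according to whether $\varepsilon_k\le\delta^{2/3}$ gives
\begin{equation}\label{eq:23}
\sup_I|\P(X_k\in I)-\gamma(I)|\le C\delta^{2/3}.
\end{equation}
Let $\cE$ be the event that exactly one of $X,Z$ lies in $\cC$. Then
\begin{equation}\label{eq:E}
|p-q|\le\P(\cE),\qquad |\rho(Z)|\le(1+b)|X-Z|\ \text{ on }\cE .
\end{equation}
We often condition on a single pair $(X_k,Z_k)$. This leaves the law of the
other pairs unchanged.

\subsection{Proof of Theorem \ref{thm:fixed}}

Constants depend only on $K$.

\medskip\noindent\textbf{Step 1: Bound $|p-q|$ for $b\ge8K$.}
Let $h=1/b$. We claim that, for all $z$ and $0\le r\le2\sqrt K$,
\begin{equation}\label{eq:shell}
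\P(|h\rho(Z)|\le r\mid Z_1=z)\lesssim r(h+r)^{K-2}.
\end{equation}
Write $Z=z\one+(0,y)$ with $y\in\R^{K-1}$. Then $h\rho(Z)=h\sqrt Kz-g(y)$, where
\[
g(y)=R(0,y)-hU(0,y)\ge|y|/\sqrt K-h|y|\ge|y|/(2\sqrt K).
\]
By homogeneity, $\{g\le s\}$ has volume $c_hs_+^{K-1}$ with $c_h\lesssim1$. So
the set $\{|g-h\sqrt Kz|\le r\}$ has volume $O(r(h|z|+r)^{K-2})$. On this set
$|y|\le|z|/4+4K$. Hence the conditional density $\prod_j\phi(z+y_j)$ is
$O(e^{-z^2/4})$ there, and \eqref{eq:shell} follows.

Put $s=h+\delta^{2/3}\le1$. On $\cE$, by \eqref{eq:E}, we have
$|h\rho(Z)|\le2\sqrt K\max_k\varepsilon_k$. A union bound and \eqref{eq:shell}
give
\[
\P\big(\cE,\ \max_k\varepsilon_k\le s\big)
\lesssim\sum_k\E\big[\varepsilon_k(h+\varepsilon_k)^{K-2};\,\varepsilon_k\le s\big]
\lesssim\delta h^{K-2}+\delta^2s^{K-3}.
\]
By \eqref{eq:23}, each $X_j$ and each $Z_j$ falls in a given $J(z)$ with
probability $O(s)$. So \eqref{eq:thin} implies
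$\P(\cE\mid X_k,Z_k)\lesssim s^{K-1}$. By Chebyshev's inequality,
$\P(\cE,\ \varepsilon_k>s)\lesssim\delta^2s^{K-3}$. Finally,
$\delta^2s^{K-3}$ is $O(\delta^{2K/3})$ if $h\le\delta^{2/3}$, and
$O(\delta h^{K-2})$ otherwise. Therefore
\[
|p-q|\lesssim\delta h^{K-2}+\delta^{2K/3}.
\]
Since $q\asymp h^{K-1}$, this proves \eqref{eq:kol} and \eqref{eq:rel} in the
range $b\ge8K$.

\medskip\noindent\textbf{Step 2: Bound $|p-q|$ for $b<8K$.}
Now $q\gtrsim1$, so it suffices to show $|p-q|\lesssim\epsilon_K(\delta)$. For
$K=2$, this follows from Lemma \ref{lem} and \eqref{eq:23}. For $K\ge3$,
\eqref{eq:E} gives
\begin{equation}\label{eq:union}
|p-q|\le\sum_k\P(|\rho(Z)|\le C\varepsilon_k).
\end{equation}
Write $Z_1=U/\sqrt K+\sqrt{1-1/K}\,V$, with $U=U(Z)$ and $R=R(Z)$. Then $U$,
$V$ and $R^2-V^2$ are independent, with laws $\gamma$, $\gamma$ and
$\chi^2_{K-2}$. So $(U,V,R)$ has density proportional to
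$e^{-(u^2+r^2)/2}r(r^2-v^2)^{(K-4)/2}$ on $\{|v|<r\}$. After a linear change of
variables, the conditional density of $\rho(Z)$ given $Z_1=z$ is
\[
\pi(s\mid z)=C\int_0^\infty e^{-(u^2+r^2-z^2)/2}\,r\,(r^2-v^2)^{(K-4)/2}\,
1\{|v|<r\}\,dr,
\]
where $u=s+br$ and $v=(\sqrt Kz-u)/\sqrt{K-1}$. On the domain of integration,
$z^2\le u^2+v^2\le u^2+r^2$. So the exponential factor is at most
$\exp\{-(r-|z|)_+^2/2\}$.

If $K\ge4$, this gives $\pi(s\mid z)\lesssim(1+|z|)^{K-2}$. By
\eqref{eq:union} and the Cauchy--Schwarz inequality,
$|p-q|\lesssim\sum_k\E[\varepsilon_k(1+|Z_k|)^{K-2}]\lesssim\delta$.

Let $K=3$. For real $a,c$ and $\ell>0$,
\begin{equation}\label{eq:sqrt}
\int_0^\ell|ar+c|^{-1/2}\,dr\le4\ell|c|^{-1/2}.
\end{equation}
This is clear if $|a|\ell\le|c|/2$. Otherwise it holds because the integral is
at most $2\sqrt{2\ell/|a|}$. For $|v|<r$ we have
\[
r(r^2-v^2)^{-1/2}\le\sqrt r\,\big\{|r-v|^{-1/2}+|r+v|^{-1/2}\big\}.
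\]
The functions $r\pm v$ are affine in $r$, with intercepts
$\pm(\sqrt3z-s)/\sqrt2$. Cut $(0,\infty)$ into intervals of length $1+|z|$ and
apply \eqref{eq:sqrt} to each, using the decay of the exponential factor. This
gives $\pi(s\mid z)\lesssim(1+|z|)^{3/2}|\sqrt3z-s|^{-1/2}$. Integrating in $s$,
\[
\P(|\rho(Z)|\le r\mid Z_1=z)\lesssim(1+|z|)^{3/2}\min(\sqrt r,\ r|z|^{-1/2}).
\]
Each term of \eqref{eq:union} is therefore at most a constant times
\[
\E\big[\sqrt{\varepsilon_k};\,|Z_k|\le\delta\big]
+\E\big[\varepsilon_k(1+|Z_k|)^{3/2}|Z_k|^{-1/2};\,|Z_k|>\delta\big]
\lesssim\delta^{5/4}+\delta\sqrt{\log(1/\delta)},
\]
by H\"older's inequality. \qed

\subsection{Proof of Theorem \ref{thm:grow}}

By the second bound in \eqref{eq:student}, the condition $\log(1/\alpha)\le BK$
implies $b\le b_0:=e^{2B}$ and $t^2\lesssim\log(1/\alpha)$. Here and below,
constants depend only on $b_0$. Put $r_0=1/(1+t)$ and
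$\vartheta=\sqrt K\delta/r_0$. It suffices to find $c_*>0$ such that, for all
$K\ge4$ and $b\le b_0$,
\begin{equation}\label{eq:ind}
\vartheta\le c_*\quad\Longrightarrow\quad|p-q|\le q\,\vartheta/c_* .
\end{equation}
For $K\le16b_0^2$, $q$ is bounded below, so \eqref{eq:ind} follows from Theorem
\ref{thm:fixed} when $c_*$ is small. Let $K>16b_0^2$, and assume \eqref{eq:ind}
for $K-1$.

\medskip\noindent\textbf{Step 1: Remove one run.}
We show that, if $\vartheta\le c_*$, then
\begin{equation}\label{eq:loo}
\P(\cE\mid X_k,Z_k)\le C_1q,
\end{equation}
with $C_1$ independent of $c_*$. For $t\le1$ this is trivial, since $q$ is
bounded below. Let $t>1$. We have $y\in\cC$ if and only if
$\sum_jy_j>\sqrt{\omega}\,|y|$, where $\omega=Kb^2/(1+b^2)>1$. Let $y'$ be $y$
with one coordinate removed. If $\sum_jy_j'\le\sqrt{\omega-1}\,|y'|$, then
$\sum_jy_j\le\sqrt\omega\,|y|$ by the Cauchy--Schwarz inequality. Hence
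\begin{equation}\label{eq:proj}
y\in\cC\quad\Longrightarrow\quad y'\in\cC',
\end{equation}
where $\cC'\subset\R^{K-1}$ is the Student cone with parameter $\omega-1$ in
place of $\omega$. Its parameters $b',t'$ satisfy
\[
1+b'^2=(1-1/K)(1+b^2),\qquad t'^2=(K-2)b'^2=(1-2/K)(t^2-1).
\]
Let $p'=\P(X'\in\cC')$ and $q'=\P(Z'\in\cC')$. By \eqref{eq:student},
$q'\lesssim q$. Since $b'\le b$ and $t'\le t$, the induction hypothesis gives
$p'\le2q'$. The left side of \eqref{eq:loo} is at most $p'+q'$, which proves
\eqref{eq:loo}.

\medskip\noindent\textbf{Step 2: Bound the conditional density of $\rho(Z)$.}
We show that, given $Z_1$, the density of $\rho(Z)$ on $(-r_0,\infty)$ is
$O(q/r_0)$. Let $Z'=(Z_2,\dots,Z_K)$, and let $U',R'$ be the analogues of $U,R$
for $Z'$. For $u_0=(0,1,\dots,1)^\top/\sqrt{K-1}$, we have
$\rho(u_0)=\sqrt{1-1/K}-b/\sqrt K\ge1/2$. As $\rho$ is superadditive,
$\rho(y+su_0)\ge\rho(y)+s/2$ for $s\ge0$.

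Condition also on the component of $Z'$ orthogonal to $\one$. Then $\rho(Z)$ is
an increasing function of the standard normal variable $U'$, with slope at
least $1/2$. So its density is at most $2\phi(0)$, which settles $t\le1$.

Let $t>1$. If $\rho(Z)>-r_0$, then $Z+r_0\one/\sqrt K\in\cC$, and
\eqref{eq:proj} gives $U'>b'R'-r_0$. For $y\ge0$ we have
$(y-r_0)_+^2\ge(1-r_0^2)y^2-1$. So the density is at most
\begin{align*}
2\,\E\phi\big((b'R'-r_0)_+\big)
&\lesssim\{1+(1-r_0^2)b'^2\}^{-(K-2)/2}\\
&\le e^{r_0^2t'^2/2}(1+b'^2)^{-(K-2)/2}\lesssim\Lambda\lesssim q/r_0 .
\end{align*}

\medskip\noindent\textbf{Step 3: Bound $\P(\cE)$.}
Let $D=(1+b_0)|X-Z|$ and $r=\sqrt K\delta$. By \eqref{eq:E} and Step 2, applied
given $(X_k,Z_k)$,
\begin{align*}
\P(\cE,\ D<r_0)
&\le\P(|\rho(Z)|\le r)
+(1+b_0)^2\sum_k\E\Big[\frac{\varepsilon_k^2}{\rho(Z)^2};\ r<|\rho(Z)|<r_0\Big]\\
&\lesssim\frac q{r_0}\Big(r+\frac{K\delta^2}{r}\Big)=2q\vartheta .
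\end{align*}
By \eqref{eq:loo},
\[
\P(\cE,\ D\ge r_0)\le\frac{(1+b_0)^2}{r_0^2}\sum_k\E[\varepsilon_k^2;\,\cE]
\lesssim q\vartheta^2 .
\]
Thus $|p-q|\le C_2q\vartheta$ for $\vartheta\le c_*<1$, with $C_2$ independent
of $K$ and $c_*$. Choosing $c_*\le1/C_2$ completes the induction.

\medskip\noindent\textbf{Step 4: Compare the lengths.}
With $z=\Phi^{-1}(1-\alpha/2)$, the ratio of lengths is
$(t/z)R(X)/\sqrt{K-1}$. The hypotheses force $K\to\infty$ and $\delta\to0$.
Since $\|R(X)-R(Z)\|_2\le\sqrt K\delta$, we get $R(X)/\sqrt{K-1}\to1$ in
probability. If $\alpha$ stays away from zero, then clearly $t/z\to1$. If
$\alpha\to0$, then by \eqref{eq:student},
\[
z^2\le t^2\le(K-1)(\alpha^{-2/(K-1)}-1)\sim2\log(1/\alpha)\sim z^2 .
\]
A subsequence argument covers the general case. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The upper bounds and the ``if'' statements follow from Theorems
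\ref{thm:fixed} and \ref{thm:grow}. It remains to construct examples.

Let $\psi$ be Lipschitz, vanish outside $[-a,a]$, and satisfy
$|\psi'|\le\phi/2$. Then $\Phi+\psi$ is the distribution function of a law
$\mu_\psi$. The map $(\Phi+\psi)^{-1}\circ\Phi$ transports $\gamma$ to
$\mu_\psi$ and moves each $z$ by at most $2|\psi(z)|/\phi(a)$. So
\begin{equation}\label{eq:psi}
W_2(\mu_\psi,\gamma)^2\le C_a\int\psi^2 .
\end{equation}
Let $\mathcal A\subset\R^K$ be permutation invariant, and put
$g(z)=\P(Z\in\mathcal A\mid Z_1=z)$. Expanding the product measure gives
\begin{equation}\label{eq:first}
\mu_\psi^{\otimes K}(\mathcal A)-\gamma^{\otimes K}(\mathcal A)
=K\int g\psi'+O_K\Big(\Big(\int|\psi'|\Big)^2\Big).
\end{equation}

\medskip\noindent\textbf{Part (a).}
Fix $\alpha\le1/4$, so that $t>1$, and take $\mathcal A=\cC\cup(-\cC)$. When
one coordinate tends to infinity, the $t$-statistic tends to one. So $g(z)\to0$
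as $z\to\infty$, while $\int g\phi=\alpha$. Hence $g$ is not almost everywhere
constant, and $\int g\psi_0'\ne0$ for some smooth compactly supported $\psi_0$.
Take $\psi=c\delta\psi_0$ with $c$ small. Then \eqref{eq:psi} and
\eqref{eq:first} give $\Delta^*\gtrsim\delta$. This also proves the Kolmogorov
lower bound for $K\ge4$.

For $K=2$ and $t=1$, $\cC$ is the open positive quadrant. The variables
$X_k=Z_k1\{|Z_k|>\delta^{2/3}\}$ are admissible, and
$q-p=1/4-\{1-\Phi(\delta^{2/3})\}^2\gtrsim\delta^{2/3}$.

For $K=3$ and $t=2$, we have $\cC=\{\sum_jy_j>\sqrt2\,|y|\}$. Points of $\cC$
have positive coordinates. By Heron's formula, they are exactly the points for
which $\sqrt{y_1},\sqrt{y_2},\sqrt{y_3}$ are the sides of a nondegenerate
triangle. So, with $\mathcal A=\cC$, we have $g=0$ on $(-\infty,0]$ and
$g(z)\gtrsim\sqrt z$ on $(0,1]$. Put $\ell=\sqrt\delta$ and
$\kappa=c\delta/\sqrt{\log(1/\delta)}$. Let $\psi$ be continuous, zero outside
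$[-\ell,1]$, linear on $[-\ell,0]$, and equal to
$\kappa\{\max(z,\ell)^{-1/2}-1\}$ on $[0,1]$. Then $\sup|\psi'|\to0$, and
$\mu_\psi$ is admissible by \eqref{eq:psi} if $c$ is small. The remainder in
\eqref{eq:first} is $O(\delta^{3/2})$, whereas
\[
\Big|\int g\psi'\Big|\gtrsim\kappa\int_\ell^1\frac{dz}{z}
\gtrsim\delta\sqrt{\log(1/\delta)}.
\]

\medskip\noindent\textbf{Part (b).}
For $r\le1$, divide $[1,1+r)$ into $m$ equal cells. Obtain $X_k$ from $Z_k$ by
moving each cell to its left endpoint. Then $W_2(X_k,\gamma)^2\le r^3/m^2$. The
interval misses if all $Z_k$ lie in one cell, which has probability at least
\begin{equation}\label{eq:atom}
m\{\phi(2)r/m\}^K .
\end{equation}
It also misses if $Z\in\cC\cup(-\cC)$ and no $Z_k$ lies in $[1,1+r)$. This
event is disjoint from the first and has probability at least
$\alpha(1-C_Kr)$. Indeed, for $b\ge8K$ this follows from \eqref{eq:thin}, and
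otherwise $\alpha$ is bounded below. Thus
\[
\Delta_\alpha\ge m\{\phi(2)r/m\}^K/\alpha-C_Kr .
\]
Suppose $K\ge3$ and $\alpha\le M\delta^{2K/3}$ along a sequence. With $m=1$ and
$r=\delta^{2/3}$, the right side is at least $\phi(2)^K/M-o(1)$. Suppose $K=2$
and $\alpha\le M\delta$. With $r$ fixed and $m=\lceil r^{3/2}/\delta\rceil$, it
is at least $\phi(2)^2\sqrt r/M-C_2r-o(1)$. For small $r$, this stays away from
zero.

\medskip\noindent\textbf{Part (c).}
Let $a=\min(\sqrt K\delta,1)$ and $X_k=Z_k+a/\sqrt K$. Then $U(X)=U(Z)+a$ and
$R(X)=R(Z)$. For $y\ge0$ and $0\le s\le1$,
\[
\frac{\partial}{\partial s}\P(|G+s|>y)=2\phi(y)e^{-s^2/2}\sinh(sy)
\ge2e^{-1/2}s\,y\phi(y).
\]
Integrate over $s\in[0,a]$ and take $y=bR(Z)$. The noncoverage probability
exceeds $\alpha$ by at least
\[
e^{-1/2}a^2\,\E[bR(Z)\phi(bR(Z))]=e^{-1/2}a^2\,tf_{K-1}(t).
\]
Here $b$ is bounded and $t^2\ge\Phi^{-1}(1-\alpha/2)^2\gtrsim\log(1/\alpha)$.
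So \eqref{eq:student} gives
$\Delta^*\gtrsim a^2t^2\gtrsim\min\{K\delta^2\log(1/\alpha),1\}$.

\medskip\noindent\textbf{Part (d).}
Suppose that $\Delta^*\to0$ along a sequence on which
$\delta\log(1/\alpha)\ge c_0>0$. Taking $m=1$ and $r=\delta^{2/3}$ in
\eqref{eq:atom} shows that eventually $2\alpha\ge\{\phi(2)\delta^{2/3}\}^K$.
Together with the first bound in \eqref{eq:student}, this gives
\begin{equation}\label{eq:Kbig}
K\gtrsim\frac1{\delta\log(1/\delta)},\qquad\log(1/\alpha)\lesssim K(1+b).
\end{equation}
If $b$ is bounded along a subsequence, then
$K\delta^2\log(1/\alpha)\gtrsim c_0^2$ there, contradicting (c). So
$b\to\infty$, and $\ell=6\max(b^{-1},K^{-1/2})\to0$.

On $\{Z\in\cC\}$, the angle between $Z$ and $\one$ is at most $1/b$. Hence
$|Z-\one|\le|Z|/b+\big||Z|-\sqrt K\big|$. The norm $|Z|$ is independent of this
event, and $\E(|Z|-\sqrt K)^2\le2$. By exchangeability,
\[
\E[(Z_1-1)^2\mid Z\in\cC]\le2/b^2+4/K\le\ell^2/6 .
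\]
So $|Z_1-1|\le\ell$ has conditional probability at least $5/6$.

Define an even function $u$ as follows. It equals $\kappa$ on
$\{\,||z|-1|\le\ell\,\}$, equals $-\kappa'$ on
$\{1-3\ell\le|z|<1-\ell\}$, and vanishes elsewhere. Choose $\kappa'$ so that
$\int u\phi=0$. Then $0<\kappa'\le\kappa$, because $\phi$ decreases on
$(0,\infty)$. The function $\psi(z)=\int_{-\infty}^zu\phi$ satisfies
$\int\psi^2\le8\kappa^2\ell^3$. By \eqref{eq:psi}, $\mu_\psi$ is admissible for
$\kappa=\min(1/2,\,c\delta\ell^{-3/2})$ with $c$ a small absolute constant.
Jensen's inequality gives
\[
\frac{\P(\upsilon^\top x^*\notin\CI)}{\alpha}
=\E\Big[\prod_k\{1+u(Z_k)\}\ \Big|\ Z\in\cC\Big]
\ge\exp\Big\{K\Big(\frac56\cdot\frac{2\kappa}3-\frac16\cdot2\kappa\Big)\Big\}
=e^{2K\kappa/9}.
\]
Hence $K\kappa\to0$, that is, $K\delta\min(b^{3/2},K^{3/4})\to0$. But
\eqref{eq:Kbig} gives both $K^{7/4}\delta\to\infty$ and
$K\delta b^{3/2}\gtrsim c_0$. This is a contradiction. \qed

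\subsection{Proof of Theorem \ref{thm:asgd}}\label{app:asgd}

Part (c) follows from Theorem \ref{thm:grow} and the Wasserstein bound in
Theorem \ref{thm:llt}. For (a) and (b), fix $K$ and let $w\in[w_n,1]$. Let
$\mu$ and $\mu_w$ be the laws of $X_1$ and $X_1+wG$. Put
$\gamma_w=\mathcal N(0,1+w^2)$ and $\epsilon=\delta_n+(w_n/w)^{1/3}\le2$.
Because $\cC$ is a cone, $\gamma_w^{\otimes K}(\cC)=q$.

\medskip\noindent\textbf{Step 1: Compare the measures on intervals.}
Let $b\ge8K$, $h=1/b$ and $I\subset J(z)$. By \eqref{eq:llt} and
$\int_{J(z)}du/u\lesssim h$,
\begin{equation}\label{eq:i1}
|\mu_w(I)-\gamma_w(I)|\lesssim\epsilon h,\qquad\gamma_w(I)\lesssim h .
\end{equation}
For an arbitrary interval $I$, we claim that
\begin{equation}\label{eq:i2}
|\mu_w(I)-\gamma_w(I)|\lesssim\epsilon,\qquad|\mu(I)-\mu_w(I)|\lesssim w .
\end{equation}
The difference of the distribution functions of $\mu_w$ and $\gamma_w$ has
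$L^1$ norm $W_1(\mu_w,\gamma_w)\le W_2(\mu,\gamma)\lesssim\epsilon$. It is
$O(\epsilon)$-Lipschitz by \eqref{eq:llt}, so its supremum is $O(\epsilon)$.
This proves the first bound. For the second,
$\mu([y-w,y+w])\le wg_w(y)/\phi(1)\lesssim w$ for all $y$. Hence $X_1$ lies
within $w|G|$ of an endpoint of $I$ with probability $O(w)$.

\medskip\noindent\textbf{Step 2: Bound the error with dithering.}
Apply Lemma \ref{lem} with $\mu_k=\mu_w$ and $\nu=\gamma_w$. If $b\ge8K$, then
\eqref{eq:i1} bounds the difference by $O(\epsilon h^{K-1})=O(\epsilon q)$. If
$b<8K$, then $q\gtrsim1$, and \eqref{eq:i2} gives the same bound. So the
interval built from $X_k+wG_k$ satisfies
$\sup_\alpha\Delta_\alpha\lesssim\epsilon$.

In (b) we have $w=n^{2\beta-2}/\sigma_n$. This lies in $[w_n,1]$ for large $n$,
and $w_n/w\asymp\delta_n^3$. Hence $\epsilon\asymp\delta_n$. Dithering changes
$R(X)$ by at most $w(\sum_kG_k^2)^{1/2}$, and $R(X)^2$ converges in law to
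$\chi^2_{K-1}$. This gives the statement about the length.

\medskip\noindent\textbf{Step 3: Bound the error without dithering.}
Put $a=\alpha^{1/(K-1)}\in[w_n,1)$ and $w=w_n^{1/4}a^{3/4}\in[w_n,a]$. Apply
Lemma \ref{lem} with $\mu_k=\mu$ and $\nu=\gamma_w$. If $b\ge8K$, then
$h\asymp a$. By \eqref{eq:i1} and \eqref{eq:i2}, we have $\mu(J(z))\lesssim h$
and $|p-q|\lesssim h^{K-2}(\epsilon h+w)$. If $b<8K$, then $a\asymp1$ and
$|p-q|\lesssim\epsilon+w$. In both cases
\[
\Delta_\alpha\lesssim\epsilon+w/a=\delta_n+2(w_n/a)^{1/4},
\]
which is (a). \qed

\medskip\noindent\emph{Proof of Remark \ref{rem:dither}.}
For $w\le1$ we have $(1+|y|)|\phi_w'(y-u)|\le C(1+|u|)/w^2$. Therefore
\[
(1+|y|)\,\big|\E\phi_w(y-X_k)-\E\phi_w(y-Z_k)\big|
\le Cw^{-2}\,\E\big[\varepsilon_k(1+|X_k|+|Z_k|)\big]\le C'\delta/w^2 .
\]
So \eqref{eq:i1} and the first bound in \eqref{eq:i2} hold for every run with
$\epsilon=\delta/w^2\le1$. The argument of Step 2 then applies. \qed

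\end{document}
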